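# Confidence intervals for downstream quantities from a single run of CG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic versions of the Conjugate Gradient method (CG) are meant to tell a downstream computation how wrong its input may be. We show that an ordinary run of CG contains this information for every fixed linear quantity $\mathbf w^T\mathbf x_*$, given exact arithmetic and a positive lower bound for the smallest eigenvalue. The inner products of $\mathbf w$ with the residuals determine a Gauss and a Gauss–Radau value, at no further matrix vector products. These values come from a signed measure and need not enclose $\mathbf w^T\mathbf x_*$. We prove that the interval between them, stretched by a factor $t$, misses $\mathbf w^T\mathbf x_*$ with probability at most $5/t$. This holds under every Gaussian prior that is centered at the initial guess and whose covariance commutes with the matrix. The covariance need not be known, and the constant is independent of dimension, spectrum, and iteration count. For a fixed right-hand side, a suitably scaled Gaussian initial guess gives the bound $16/t$. The proof rests on a localization lemma that reduces a Gaussian distribution to two nonnegative directions.

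## 1. Introduction

Consider a linear system
$$\mathbf A\mathbf x_*=\mathbf b \tag{1.1}$$
whose matrix $\mathbf A\in\mathbb R^{n\times n}$ is symmetric positive definite, and suppose that CG [12] is stopped after $m$ iterations. The next stage of a computation often uses the solution through linear quantities $\mathbf w^T\mathbf x_*$, such as entries, averages, or predictions. It needs to know how uncertain each of them is.

BayesCG [5] describes this uncertainty by a Gaussian posterior. Reid, Ipsen, Cockayne, and Oates [18] made it practical with the *Krylov prior*, whose posterior covariances $\boldsymbol\Gamma_m$ are approximated from a few additional CG iterations. They proved that $\operatorname{trace}(\mathbf A\boldsymbol\Gamma_m)$ equals the squared $\mathbf A$-norm error. This identity gives no coverage probability for a downstream quantity, and the method is not calibrated in the strict sense [19].

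Later guarantees come at a price. Solvers built from affine iterations are calibrated [4, 11], but CG is not affine, and [11] points out that nonlinear methods call for other techniques. Randomized postiterations are proved to be calibrated when they run until the system is solved [21]. The covariance in [9] requires additional Lanczos runs.

Deterministic error estimation faces a related obstacle. Gauss and Gauss–Radau quadrature enclose a quadratic form $\mathbf b^T\mathbf A^{-1}\mathbf b$, because the underlying measure is positive [10]. For $\mathbf w^T\mathbf A^{-1}\mathbf b$ the measure is signed. The rules can still be formed, and the Gauss value is a Padé approximant that coincides with the BiCG estimate [2, 10, 20]. However, the enclosure is lost. Polarization restores it, at the cost of new matrix vector products for each $\mathbf w$. Work on random Padé approximants [7, 17] treats other models, and concerns convergence and the location of zeros and poles.

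We show that the enclosure survives in probability, with an absolute constant.

### 1.1. Contributions and outline

All results assume exact arithmetic, a known number $0<\mu\le\lambda_{\min}(\mathbf A)$, and a vector $\mathbf w$ that does not depend on the random variables.

1. **Coverage (section 2).** The stretched Gauss–Radau interval misses with probability at most $5/t$ under Gaussian priors that are centered at the initial guess and commute with $\mathbf A$. These include the inverse, identity, and natural priors of BayesCG. With a random initial guess, the bound is $16/t$ for every fixed system. No delay iterations or adjoint solves are needed. A supporting result bounds the width in terms of the eigenvalues present in $\mathbf w$.

2. **Localization (section 3).** The two quadrature errors map a product of upper half planes into the upper half plane. We prove that two such functions rarely cancel at a Gaussian point, provided one of them takes both signs with substantial probability. The bound is independent of degree and dimension, whereas general anti-concentration bounds for polynomials deteriorate with the degree [3].

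3. **An exact law, and limitations (section 4).** Under Cauchy priors in the eigenbasis, the error of the Gauss value is exactly Cauchy distributed. Two examples show that the order $1/t$ cannot be improved in general, and that coverage can fail without the probabilistic assumptions.

### 1.2. Notation

Matrices and vectors are bold, random variables are italic capitals, and $\|\cdot\|$ is the two-norm. The matrix $\mathbf A$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $\mathbf u_i$. The polynomials of degree at most $j$ with value $0$ or $1$ at the origin form the sets $\mathcal P_j^0$ and $\mathcal P_j^1$. The open upper half plane is $\mathbb C_+$, the vector of ones is $\mathbf 1$, and $\mathbf d\ge0$ is meant entrywise. A standard normal variable exceeds $\beta$ with probability $\bar\Phi(\beta)$.

## 2. Downstream intervals from CG

We construct the interval (section 2.1), state its coverage (section 2.2), and bound its width (section 2.3).

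### 2.1. Gauss and Radau values

Let $q_*\equiv\mathbf w^T\mathbf x_*$, and let $\mathbf x_0$ be the initial guess. For a polynomial $\phi$ define
$$\mathcal L(\phi)\equiv\mathbf w^T\phi(\mathbf A)(\mathbf x_*-\mathbf x_0),\qquad\text{so that}\qquad q_*=\mathbf w^T\mathbf x_0+\mathcal L(1).$$
The CG residuals are $\mathbf r_j=\pi_j(\mathbf A)\mathbf r_0$, where $\pi_j$ has degree $j$ and is determined by the CG coefficients. Since $\mathcal L(\lambda\pi_j)=\mathbf w^T\mathbf r_j$, the first $m$ iterations determine $\mathcal L$ on $\mathcal P_{m+1}^0$. This remains true if CG terminates with $\mathbf r_j=\mathbf 0$, for then $\mathcal L$ vanishes on all multiples of $\lambda\pi_j$.

**Definition 2.1.** Let $m\ge0$, $k\equiv\lceil m/2\rceil$, $\ell\equiv\lfloor m/2\rfloor$, and $\rho(\lambda)\equiv\lambda/\mu-1$. Let $p\in\mathcal P_k^1$ and $\tilde p\in\mathcal P_\ell^1$ satisfy
$$\mathcal L(p\phi)=0\quad\text{for all }\phi\in\mathcal P_k^0,\qquad \mathcal L(\rho\tilde p\phi)=0\quad\text{for all }\phi\in\mathcal P_\ell^0. \tag{2.1}$$
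The *Gauss value* and the *Radau value* are
$$q_m^G\equiv\mathbf w^T\mathbf x_0+\mathcal L(1-p),\qquad q_m^R\equiv\mathbf w^T\mathbf x_0+\mathcal L(1+\rho\tilde p).$$
Their *center* is $\hat q_m\equiv(q_m^G+q_m^R)/2$, and their *radius* is $\Delta_m\equiv|q_m^R-q_m^G|/2$.

Every argument of $\mathcal L$ in this definition lies in $\mathcal P_{m+1}^0$, so all quantities are computable. Under our probabilistic assumptions, Lemma 3.2 shows that (2.1) is solvable with probability one, and that the values do not depend on the choice of solution.

**Algorithm 2.1** (CG with a downstream interval).

1. **Input:** $\mathbf A,\mathbf b,\mathbf x_0,\mathbf w,\mu,m$, and a stretch factor $t\ge1$.
2. Run $m$ iterations of CG. Record the coefficients and $\mathbf w^T\mathbf r_j$, $0\le j\le m$.
3. Solve a triangular system for the moments $\mathcal L(\lambda^j)$, $1\le j\le m+1$.
4. Solve the Hankel systems (2.1), and compute $\hat q_m$ and $\Delta_m$.
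5. **Output:** $[\hat q_m-t\Delta_m,\ \hat q_m+t\Delta_m]$.

*Computational cost.* One run of CG serves any number of vectors $\mathbf w$. Each vector adds $m+2$ inner products and $O(m^3)$ scalar operations.

Choosing $\phi=p-1$ and $\phi=\tilde p-1$ in (2.1) gives the errors
$$q_*-q_m^G=\mathcal L(p^2),\qquad q_m^R-q_*=\mathcal L(\rho\tilde p^2). \tag{2.2}$$
If $\mathcal L$ comes from a positive measure, both are nonnegative, which is the classical enclosure. In general they can be large and of opposite sign, while their sum $q_m^R-q_m^G$ is small. We must bound the probability of this cancellation.

### 2.2. Coverage

One assumption covers both Gaussian priors and random initial guesses.

**Assumption 2.2.** The initial error is
$$\mathbf x_*-\mathbf x_0=\boldsymbol\Sigma_0^{1/2}(Z+\mathbf y),\qquad Z\sim\mathcal N(\mathbf 0,\mathbf I),$$
where $\boldsymbol\Sigma_0$ is symmetric positive semi-definite and commutes with $\mathbf A$, and $\mathbf y$ is a fixed vector with $\|\mathbf y\|\le\beta$.

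**Theorem 2.3.** *Under Assumption 2.2, for every $m\ge0$ and $t\ge1$,*
$$\mathbb P\big[\,|q_*-\hat q_m|>t\Delta_m\big]\le\frac{5}{2\bar\Phi(\beta)\,t}.$$

*Proof.* See section 3. ∎

The case $\beta=0$ is the Bayesian setting.

**Corollary 2.4.** *If $\mathbf x_*$ is drawn from $\mathcal N(\mathbf x_0,\boldsymbol\Sigma_0)$ and $\boldsymbol\Sigma_0$ commutes with $\mathbf A$, then the output of Algorithm 2.1 contains $q_*$ with probability at least $1-5/t$.*

The algorithm never uses $\boldsymbol\Sigma_0$. Hence the same interval is valid for the covariances $\mathbf A^{-1}$, $\mathbf I$, and $\mathbf A^{-2}$ at any scale, for singular commuting covariances, and for mixtures of such priors.

The next result needs no prior.

**Corollary 2.5.** *Fix a system (1.1), a vector $\bar{\mathbf x}\ne\mathbf x_*$, and $\sigma\ge\|\mathbf x_*-\bar{\mathbf x}\|$, for instance $\sigma=\|\mathbf b-\mathbf A\bar{\mathbf x}\|/\mu$. Start CG at $\mathbf x_0=\bar{\mathbf x}-\sigma Z$ with $Z\sim\mathcal N(\mathbf 0,\mathbf I)$. Then the output of Algorithm 2.1 contains $q_*$ with probability at least $1-16/t$.*

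*For $J$ fixed vectors $\mathbf w$ and $0<\delta<1$, use $t=16J(m+1)(m+2)/\delta$ in iteration $m$. Then, with probability at least $1-\delta$, all intervals in all iterations contain their targets.*

*Proof.* Assumption 2.2 holds with $\boldsymbol\Sigma_0=\sigma^2\mathbf I$, $\mathbf y=(\mathbf x_*-\bar{\mathbf x})/\sigma$, and $\beta=1$. Moreover $\bar\Phi(1)>0.158$. The second claim follows from a union bound and $\sum_{m\ge0}1/((m+1)(m+2))=1$. ∎

The second claim permits any stopping rule. The vector $\bar{\mathbf x}$ can be the result of an earlier run of CG.

**Remark 2.6.** The radius is a two-sided error estimate. The larger of the two errors in (2.2), in absolute value, equals $\Delta_m+|q_*-\hat q_m|$. Thus it is always at least $\Delta_m$, and it is at most $(1+t)\Delta_m$ whenever the interval covers.

**Remark 2.7.** A downstream computation can sample $\hat q_m+5\Delta_m/U$, with $U$ uniform on $(-1,1)$. Under the assumptions of Corollary 2.4, every central interval of this distribution has at least its nominal coverage, averaged over the prior. This is a conservative guarantee, which differs from the exact calibration in [4]. The distribution is not a Bayesian posterior. Its center differs in general from the CG value $\mathbf w^T\mathbf x_m$, and can be less accurate.

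### 2.3. Width

Coverage is useful only if the intervals shrink.

**Theorem 2.8.** *Under Assumption 2.2, set $\mathbf s\equiv\boldsymbol\Sigma_0^{1/2}\mathbf w$ and*
$$\varepsilon_m\equiv\max\Big\{\min_{p\in\mathcal P_k^1}\|p(\mathbf A)^2\mathbf s\|,\ \min_{p\in\mathcal P_\ell^1}\|\rho(\mathbf A)p(\mathbf A)^2\mathbf s\|\Big\}.$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
$$\Delta_m\le\frac{(m+2)(1+\beta^2)}{\delta}\,\varepsilon_m.$$

*Proof.* See Appendix A. ∎

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues whose eigenspaces are not orthogonal to $\mathbf w\neq\mathbf 0$, and let $\kappa_{\mathbf w}\equiv\lambda_+/\lambda_-$. Chebyshev polynomials for $[\lambda_-,\lambda_+]$ give
$$\varepsilon_m\le\frac{4\lambda_+}{\mu}\left(\frac{\sqrt{\kappa_{\mathbf w}}-1}{\sqrt{\kappa_{\mathbf w}}+1}\right)^{m-1}\|\mathbf s\|,\qquad m\ge1.$$
So each quantity has its own rate, which the algorithm need not know.

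## 3. Proof of the coverage theorem

We identify the analytic structure of the errors (section 3.1), reduce Gaussian inequalities to two dimensions (section 3.2), and bound the probability of cancellation (section 3.3).

### 3.1. Quadrature errors are Pick functions

**Definition 3.1.** A *rational Pick function* is a quotient of real polynomials in $n$ variables whose denominator has no zero in $\mathbb C_+^n$, and which maps $\mathbb C_+^n$ into $\mathbb C_+$.

Such a function is continuous, real, and nonzero at almost every point of $\mathbb R^n$.

**Lemma 3.2.** *Let $a_1,\dots,a_n\ge0$ and $j\ge0$. For all $\mathbf z\in\mathbb C_+^n$ and almost all $\mathbf z\in\mathbb R^n$, there is $p\in\mathcal P_j^1$, with complex coefficients allowed, such that*
$$\sum_i a_iz_i\,p(\lambda_i)\phi(\lambda_i)=0\qquad\text{for all }\phi\in\mathcal P_j^0. \tag{3.1}$$
*The value $F(\mathbf z)\equiv\sum_i a_iz_i\,p(\lambda_i)^2$ does not depend on the choice of $p$, and is homogeneous of degree one in $\mathbf z$. Either $F$ is identically zero, or it is a rational Pick function.*

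*Proof.* Two solutions $p_1,p_2$ differ by an element of $\mathcal P_j^0$. Hence both give the value $\sum_i a_iz_ip_1(\lambda_i)p_2(\lambda_i)$. Scaling $\mathbf z$ does not change (3.1), which proves homogeneity. Let $N$ be the number of distinct $\lambda_i$ with $a_i>0$.

*Case $N\le j$.* Some $p\in\mathcal P_j^1$ vanishes at these $N$ positive numbers. It solves (3.1), and $F=0$.

*Case $N>j$.* Set
$$\mathbf v_i\equiv\sqrt{a_i}\,(1,\lambda_i,\dots,\lambda_i^j)^T,\qquad \mathbf H(\mathbf z)\equiv\sum_i z_i\mathbf v_i\mathbf v_i^T. \tag{3.2}$$
The matrix of the system (3.1) is the trailing $j\times j$ block $\mathbf K(\mathbf z)$ of $\mathbf H(\mathbf z)$. The $\mathbf v_i$ span $\mathbb R^{j+1}$. So for $\mathbf z\in\mathbb C_+^n$ both matrices have positive definite imaginary parts and are nonsingular. Their determinants are therefore nonzero real polynomials, and $F$ is the Schur complement $\det\mathbf H/\det\mathbf K$, with $\det\mathbf K=1$ if $j=0$.

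Let $\bar p$ have the conjugate coefficients of $p$. Choosing $\phi=\bar p-p$ in (3.1) gives
$$F(\mathbf z)=\sum_i a_iz_i\,|p(\lambda_i)|^2 .$$
Since $p$ has at most $j<N$ zeros, $F(\mathbf z)\in\mathbb C_+$ for $\mathbf z\in\mathbb C_+^n$. ∎

### 3.2. Localization to two nonnegative directions

Pick functions preserve Cauchy distributions. This principle goes back to Boole; see [1, 14], and [16] for its use with several random parameters. A normal density is at most $\sqrt{2\pi/\mathrm e}$ times a Cauchy density, so a direct comparison in $n$ variables loses a factor exponential in $n$. The next lemma lets us compare in only two variables.

The idea of splitting a measure while preserving one expectation is due to Lovász and Simonovits [15]. Our proof is a maximum principle version of Eldan's stochastic localization [8]; see also [13]. These methods produce pieces with arbitrary directions, along which the Pick property is lost. The new point is that the directions can be kept nonnegative if two are allowed.

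**Lemma 3.3.** *Let $f,h:\mathbb R^n\to[0,1]$ be smooth with bounded derivatives of every order, and let $\psi:[0,1]\to\mathbb R$ be continuous. Suppose that*
$$\mathbb E[h(X)]\le\psi\big(\mathbb E[f(X)]\big) \tag{3.3}$$
*whenever $X=\mathbf x+Z_1\mathbf d_1+Z_2\mathbf d_2$, where $\mathbf x\in\mathbb R^n$, $\mathbf d_1,\mathbf d_2\ge0$, and $Z_1,Z_2$ are independent standard normal variables. Then (3.3) holds for $X\sim\mathcal N(\mathbf x,\mathbf I)$ and every $\mathbf x\in\mathbb R^n$.*

*Proof.* By uniform approximation from above, we may assume that $\psi$ is a polynomial.

*A maximization problem.* Let $\mathcal C$ consist of all matrices $\mathbf D\mathbf D^T$ with $\mathbf D\in\mathbb R^{n\times n}$ entrywise nonnegative. This set contains $\mathbf I$. It is closed, because $\|\mathbf D\|_F^2=\operatorname{trace}(\mathbf D\mathbf D^T)$.

Let $\bar f(\mathbf x,\boldsymbol\Sigma)$ and $\bar h(\mathbf x,\boldsymbol\Sigma)$ be the expectations of $f$ and $h$ under $\mathcal N(\mathbf x,\boldsymbol\Sigma)$. They are jointly continuous, and smooth in $\mathbf x$. For $\epsilon>0$, the function
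$$M(\mathbf x,\boldsymbol\Sigma)\equiv\bar h-\psi(\bar f)-\epsilon\big(\|\mathbf x\|^2+2\operatorname{trace}\boldsymbol\Sigma\big)$$
tends to $-\infty$ at infinity. So it attains its maximum over $\mathbb R^n\times\mathcal C$ at some $(\mathbf x,\boldsymbol\Sigma)$.

Write $\boldsymbol\Sigma=\sum_{i=1}^r\mathbf d_i\mathbf d_i^T$ with $\mathbf d_i\ge0$ and $r\le n$. After deleting zero vectors and merging parallel ones, the $\mathbf d_i$ are pairwise linearly independent. We claim that $r\le2$.

*An admissible direction.* Suppose that $r\ge3$, and let $\mathbf g\equiv\nabla_{\mathbf x}\bar f(\mathbf x,\boldsymbol\Sigma)$. Among three real numbers, two have a nonnegative product, say $(\mathbf g^T\mathbf d_1)(\mathbf g^T\mathbf d_2)\ge0$. Hence there are $\alpha_1,\alpha_2\ge0$ with $\alpha_1^2+\alpha_2^2=1$ such that
$$\mathbf u\equiv\alpha_1\mathbf d_1-\alpha_2\mathbf d_2\ne\mathbf 0,\qquad\mathbf g^T\mathbf u=0.$$
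For $0\le s<1$,
$$\mathbf d_1\mathbf d_1^T+\mathbf d_2\mathbf d_2^T-s\mathbf u\mathbf u^T=\begin{bmatrix}\mathbf d_1&\mathbf d_2\end{bmatrix}\begin{bmatrix}1-s\alpha_1^2&s\alpha_1\alpha_2\\ s\alpha_1\alpha_2&1-s\alpha_2^2\end{bmatrix}\begin{bmatrix}\mathbf d_1&\mathbf d_2\end{bmatrix}^T.$$
The $2\times2$ matrix is positive definite with nonnegative entries, so its Cholesky factor is nonnegative. Therefore $\boldsymbol\Sigma-s\mathbf u\mathbf u^T\in\mathcal C$.

*A contradiction.* Let $\partial_s$ be the right derivative along this path at $s=0$, and let $\partial_{\mathbf u}$ be the derivative in $\mathbf x$ along $\mathbf u$. Maximality implies $\partial_sM\le0$ and $\partial_{\mathbf u}^2M\le0$. By the heat equation, the operator $\partial_s+\frac12\partial_{\mathbf u}^2$ annihilates $\bar f$ and $\bar h$. Hence
$$\big(\partial_s+\tfrac12\partial_{\mathbf u}^2\big)M=-\tfrac12\psi''(\bar f)(\mathbf g^T\mathbf u)^2-\epsilon\big(\|\mathbf u\|^2-2\|\mathbf u\|^2\big)=\epsilon\|\mathbf u\|^2>0,$$
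which is impossible.

Thus $r\le2$, and the hypothesis shows that the maximum of $M$ is nonpositive. Evaluate $M$ at $\boldsymbol\Sigma=\mathbf I$ and an arbitrary mean, and let $\epsilon\to0$. ∎

### 3.3. Two Pick functions rarely cancel

**Theorem 3.4.** *Let $F_1,F_2$ be rational Pick functions, and let $Y\sim\mathcal N(\mathbf y,\mathbf I)$. Let $\nu$ be the smaller of $\mathbb P[F_1(Y)>0]$ and $\mathbb P[F_1(Y)<0]$. Then, for $t\ge1$,*
$$\nu\cdot\mathbb P\big[\,|F_1(Y)-F_2(Y)|>t\,|F_1(Y)+F_2(Y)|\,\big]\le\frac5{2t}.$$

*Proof.* Since $\nu\le1/2$, we may assume $t\ge5$. Set $a\equiv(t^2-1)^{-1/2}$.

*A function that detects cancellation.* On $\mathbb C_+^n$ let $\theta_j\equiv\arg F_j\in(0,\pi)$. With principal square roots, define
$$R\equiv\frac{\sqrt{F_1}}{\sqrt{F_2}},\qquad\Psi\equiv\frac{\mathrm i}2\Big(R+\frac1R\Big),\qquad\text{so that}\qquad\Psi^2=-\frac{(F_1+F_2)^2}{4F_1F_2}. \tag{3.4}$$
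Put $f\equiv\theta_1/\pi$. Since $|\theta_1-\theta_2|\le\pi-\pi\min\{f,1-f\}$,
$$\operatorname{Im}\Psi=\frac{|R|+|R|^{-1}}2\cos\frac{\theta_1-\theta_2}2\ \ge\ \sin\Big(\frac\pi2\min\{f,1-f\}\Big)>0. \tag{3.5}$$
Put $h\equiv\omega_a\circ\Psi$, where $\omega_a$ is the harmonic measure of $(-a,a)$ from (B.1). Both $f$ and $h$ are pluriharmonic on $\mathbb C_+^n$, with values in $(0,1)$.

*Two directions.* Fix $\eta>0$, and let $X=\mathbf x+Z_1\mathbf d_1+Z_2\mathbf d_2$ be as in Lemma 3.3. Set
$$v\equiv\mathbb E[f(X+\mathrm i\eta\mathbf 1)],\qquad\mathbf z\equiv\mathbf x+\mathrm i(\eta\mathbf 1+\mathbf d_1+\mathbf d_2).$$
Lemma B.1, applied to $f$ and to $1-f$, gives
$$\min\{f(\mathbf z),1-f(\mathbf z)\}\ge\frac{\mathrm e}{2\pi}\min\{v,1-v\}.$$
Now apply Lemma B.1 to $h$, followed by (B.1) and (3.5):
$$\mathbb E[h(X+\mathrm i\eta\mathbf 1)]\le\frac{2\pi}{\mathrm e}\cdot\frac{2a}{\pi\operatorname{Im}\Psi(\mathbf z)}\le\frac{4a/\mathrm e}{\sin\big(\frac{\mathrm e}4\min\{v,1-v\}\big)}.$$
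Let $\psi(v)$ be the minimum of the last expression and $1$, with $\psi(0)=\psi(1)=1$. This function is continuous.

*All dimensions.* The functions $f$ and $h$ are harmonic and bounded by one on every ball of radius $\eta$ centered in $\mathbb R^n+\mathrm i\eta\mathbf 1$. So their derivatives of every order are bounded on $\mathbb R^n+\mathrm i\eta\mathbf 1$. Lemma 3.3 yields
$$\mathbb E[h(Y+\mathrm i\eta\mathbf 1)]\le\psi\big(\mathbb E[f(Y+\mathrm i\eta\mathbf 1)]\big). \tag{3.6}$$

*Boundary values.* Let $\eta\to0$. With probability one, $F_1$ and $F_2$ are continuous and nonzero at $Y$. Then $f(Y+\mathrm i\eta\mathbf 1)$ tends to the indicator of $F_1(Y)<0$, and $\Psi(Y+\mathrm i\eta\mathbf 1)$ has a limit that satisfies (3.4). On the event in the theorem,
$$-4F_1F_2=(F_1-F_2)^2-(F_1+F_2)^2>(t^2-1)(F_1+F_2)^2.$$
There the limit satisfies $0\le\Psi^2<a^2$. It lies in $(-a,a)$, and so $h(Y+\mathrm i\eta\mathbf 1)\to1$.

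By Fatou's lemma and bounded convergence in (3.6), the event has probability at most $\psi(\nu)$. Concavity of the sine gives $\sin(\mathrm e\nu/4)\ge2\nu\sin(\mathrm e/8)$, and $t\ge5$ gives $a<1.03/t$. Therefore
$$\nu\,\psi(\nu)\le\frac{2a}{\mathrm e\sin(\mathrm e/8)}<2.21\,a<\frac5{2t}.\qquad∎$$

*Proof of Theorem 2.3.* Choose the $\mathbf u_i$ as common eigenvectors of $\mathbf A$ and $\boldsymbol\Sigma_0$. Choose their signs so that $s_i\equiv\mathbf u_i^T\boldsymbol\Sigma_0^{1/2}\mathbf w\ge0$. With $Y_i\equiv\mathbf u_i^T(Z+\mathbf y)$,
$$\mathcal L(\phi)=\sum_i s_iY_i\,\phi(\lambda_i).$$
The vector $Y$ is Gaussian, with covariance $\mathbf I$ and a mean of norm at most $\beta$.

Let $F_1$ be the function in Lemma 3.2 for $a_i=s_i$ and $j=k$. Let $F_2$ be the one for $a_i=\rho(\lambda_i)s_i$ and $j=\ell$. The latter weights are nonnegative because $\mu\le\lambda_i$. By (2.2),
$$q_*-q_m^G=F_1(Y),\qquad q_m^R-q_*=F_2(Y). \tag{3.7}$$
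Hence $2|q_*-\hat q_m|=|F_1(Y)-F_2(Y)|$ and $2\Delta_m=|F_1(Y)+F_2(Y)|$.

If one of the functions is identically zero, then $|q_*-\hat q_m|=\Delta_m$, and the interval covers. Otherwise both are rational Pick functions. Since $F_1$ is odd, the sets $\{F_1>0\}$ and $\{F_1<0\}$ each have measure $1/2$ under $\mathcal N(\mathbf 0,\mathbf I)$. Lemma B.2 gives $\nu\ge\bar\Phi(\beta)$, and Theorem 3.4 completes the proof. ∎

## 4. An exact law, and limitations

We determine the error distribution under Cauchy priors (section 4.1), and examine what cannot be improved in Theorem 2.3 (section 4.2).

### 4.1. Cauchy priors

**Theorem 4.1.** *Let $\mathbf x_*=\mathbf x_0+\sum_i\sigma_iC_i\mathbf u_i$, where $\sigma_i\ge0$ and the $C_i$ are independent standard Cauchy variables. Then $q_*-q_m^G$ is distributed as a standard Cauchy variable times*
$$\mathcal E_k\equiv\min_{p\in\mathcal P_k^1}\sum_i\sigma_i\,|\mathbf u_i^T\mathbf w|\,p(\lambda_i)^2.$$
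*Moreover, for $t>1$,*
$$\mathbb P\big[\,|q_*-\hat q_m|>t\Delta_m\big]\le\frac2\pi\arcsin\frac1t.$$

*Proof.* After changing signs of eigenvectors, (3.7) holds with $s_i=\sigma_i|\mathbf u_i^T\mathbf w|$ and a vector $Y$ of independent standard Cauchy variables. For $\mathbf z=\mathbf 1$, (3.1) is the optimality condition for $\mathcal E_k$. Thus $F_1(\mathbf 1)=\mathcal E_k$.

For $\tau\ge0$, the function $\exp(\mathrm i\tau F_1)$ is bounded and holomorphic on $\mathbb C_+^n$. Lemma B.1 and homogeneity give
$$\mathbb E\big[\exp(\mathrm i\tau F_1(Y+\mathrm i\eta\mathbf 1))\big]=\exp(-\tau(1+\eta)\mathcal E_k).$$
Letting $\eta\to0$ identifies the characteristic function of the real variable $F_1(Y)$.

For the second claim we may assume that neither $F_1$ nor $F_2$ is identically zero. Define $a$, $\Psi$, and $h$ as in the proof of Theorem 3.4. At the point $\mathrm i(1+\eta)\mathbf 1$ the ratio $R$ is positive, so $\Psi=\mathrm i\gamma$ with $\gamma\ge1$. By Lemma B.1,
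$$\mathbb E[h(Y+\mathrm i\eta\mathbf 1)]=\omega_a(\mathrm i\gamma)\le\frac2\pi\arctan a=\frac2\pi\arcsin\frac1t.$$
Pass to the boundary as before. ∎

Under these priors, $t=12.75$ gives 95% coverage. The scale $\mathcal E_k$ is the squared $\mathbf A$-norm error after $k$ CG iterations from the initial error $\sum_i(s_i/\lambda_i)^{1/2}\mathbf u_i$. By [18, section 3.3], it equals $\operatorname{trace}(\mathbf A\boldsymbol\Gamma_k)$ for the Krylov posterior of that auxiliary system.

### 4.2. Two examples

**Example 4.2 (The order $1/t$).** Let $m=0$, $\mu=1$, $\mathbf A=\operatorname{diag}(1,1+L)$, $\mathbf w=\mathbf 1$, $\boldsymbol\Sigma_0=\operatorname{diag}(1,L^{-2})$, and $\beta=0$. The errors (3.7) are $Y_1+Y_2/L$ and $Y_2$. As $L\to\infty$, their difference divided by their sum tends to a standard Cauchy variable. The miss probability tends to $\frac2\pi\arctan\frac1t$.

So a bound that is uniform over $m\ge0$ cannot decay faster than $1/t$. The best constant in Corollary 2.4 lies between $2/\pi$ and $5$.

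**Example 4.3 (Randomness is needed).** Fix $m\ge1$. Let $\mu=1$, $\mathbf x_0=\mathbf 0$, and
$$\mathbf A=\operatorname{diag}(1,L,2L,\dots,(m+1)L),\qquad\mathbf b=(1,\sqrt L,\dots,\sqrt L)^T,\qquad\mathbf w=(1,0,\dots,0)^T.$$
Let $\mathbf Q$ be the orthogonal reflection that fixes $\mathcal K\equiv\operatorname{span}\{\mathbf b,\dots,\mathbf A^m\mathbf b\}$ and negates its complement. Set $\mathbf A'\equiv\mathbf Q\mathbf A\mathbf Q$. Then $(\mathbf A')^j\mathbf b=\mathbf A^j\mathbf b$ for $j\le m$, so $m$ iterations of CG are identical for the two matrices. The solution of the second system is $\mathbf x_*'=\mathbf Q\mathbf x_*$.

As $L\to\infty$, we have $\mathbf x_*\to\mathbf w$. The vectors $(\mathbf A/L)^j\mathbf b/\sqrt L$, $0\le j\le m$, tend to a Vandermonde basis of $\mathbf w^\perp$, so $\mathbf Q\mathbf w\to-\mathbf w$. Thus
$$\mathbf w^T\mathbf x_*=1,\qquad\mathbf w^T\mathbf x_*'\to-1.$$
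An interval that is computed from these iterations and always covers must have length close to $2$ on the first system. Yet $\varepsilon_m=0$ for that system. So no such interval obeys the width bound of Theorem 2.8.

Algorithm 2.1 returns the single point $1$ for both systems, and misses on the second for large $L$. By homogeneity, it also misses almost surely for $\mathbf A'$ under the prior $\mathcal N(\mathbf 0,\mathbf x_*'\mathbf x_*'^T)$. Hence Corollary 2.4 does not extend to all Gaussian priors.

## 5. Conclusion

Given a lower bound for the spectrum and exact arithmetic, one run of CG yields a confidence interval for every fixed linear quantity of the solution. Under commuting Gaussian priors, or with a random initial guess, the required stretch factor depends only on the confidence level.

*Future work.* We have not analyzed finite precision and report no experiments. The Hankel systems in Algorithm 2.1 can be badly conditioned, so a practical implementation needs separate study. The best constant in Corollary 2.4 is unknown, as are joint regions for many quantities that improve on the union bound.

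## Appendix A. Proof of Theorem 2.8

The proof combines a change of basis due to Lewis [6] with averaging along one positive direction, as in Wegner's estimate [22].

**Lemma A.1.** *Let $F$ be as in Lemma 3.2, and let $Y\sim\mathcal N(\mathbf y,\mathbf I)$ with $\|\mathbf y\|\le\beta$. Set $\varepsilon\equiv\min_{p\in\mathcal P_j^1}\big(\sum_i a_i^2p(\lambda_i)^4\big)^{1/2}$, over real polynomials. Then, for $t>0$,*
$$\mathbb P[\,|F(Y)|>t\varepsilon\,]\le(j+1)(1+\beta^2)/t.$$

*Proof.* We may assume that $F$ is not identically zero. With (3.2) and the first unit vector $\mathbf e_1$, we have $1/F(Y)=\mathbf e_1^T\mathbf H(Y)^{-1}\mathbf e_1$ almost surely.

*Choice of direction.* Let $\mathbf d$ maximize $\det\mathbf H(\mathbf d)$ subject to $\mathbf d\ge0$ and $\|\mathbf d\|\le1$. Then $\mathbf S\equiv\mathbf H(\mathbf d)$ is positive definite. The vectors $\tilde{\mathbf v}_i\equiv\mathbf S^{-1/2}\mathbf v_i$ satisfy $\sum_id_i\tilde{\mathbf v}_i\tilde{\mathbf v}_i^T=\mathbf I$.

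The gradient $\mathbf g$ of $\log\det\mathbf H$ at $\mathbf d$ has entries $\|\tilde{\mathbf v}_i\|^2$, so $\mathbf g^T\mathbf d=j+1$. Optimality against the feasible point $\mathbf g/\|\mathbf g\|$ gives $\|\mathbf g\|\le\mathbf g^T\mathbf d$. Equality in the Cauchy–Schwarz inequality then forces
$$\|\mathbf d\|=1,\qquad\|\tilde{\mathbf v}_i\|^2=(j+1)d_i.$$
Also,
$$F(\mathbf d)=\frac1{\mathbf e_1^T\mathbf S^{-1}\mathbf e_1}=\min_{p\in\mathcal P_j^1}\sum_id_ia_ip(\lambda_i)^2\le\varepsilon.$$

*Averaging.* Write $Y=Y'+T\mathbf d$, where $T\equiv\mathbf d^T(Y-\mathbf y)$ is standard normal and independent of $Y'$. Let $\mathbf X\equiv\sum_iY_i'\tilde{\mathbf v}_i\tilde{\mathbf v}_i^T$, and let $\boldsymbol\xi$ be the unit vector along $\mathbf S^{-1/2}\mathbf e_1$. Then
$$\frac{F(\mathbf d)}{F(Y)}=-G(T),\qquad G(\tau)\equiv-\boldsymbol\xi^T(\mathbf X+\tau\mathbf I)^{-1}\boldsymbol\xi.$$
The function $G$ maps $\mathbb C_+$ into itself. By Jensen's inequality,
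$$\operatorname{Im}G(\mathrm i)=\boldsymbol\xi^T(\mathbf I+\mathbf X^2)^{-1}\boldsymbol\xi\ge(1+\|\mathbf X\boldsymbol\xi\|^2)^{-1}.$$
Apply Lemma B.1 to $\omega_{1/t}\circ G$ at the point $\mathrm i\eta$, and let $\eta\to0$. Fatou's lemma and (B.1) give
$$\mathbb P\big[\,|G(T)|<1/t\ \big|\ Y'\big]\le\sqrt{\frac{2\pi}{\mathrm e}}\,\frac{2}{\pi t\operatorname{Im}G(\mathrm i)}\le\frac{1+\|\mathbf X\boldsymbol\xi\|^2}t.$$

*Expectation.* Let $\mathbf B$ have columns $\tilde{\mathbf v}_i\tilde{\mathbf v}_i^T\boldsymbol\xi$. Then $\mathbf X\boldsymbol\xi=\mathbf BY'$, $\mathbf B\mathbf d=\boldsymbol\xi$, and
$$\|\mathbf B\|_F^2=(j+1)\sum_id_i(\tilde{\mathbf v}_i^T\boldsymbol\xi)^2=j+1.$$
Since $Y'\sim\mathcal N(\mathbf y,\mathbf I-\mathbf d\mathbf d^T)$,
$$1+\mathbb E\|\mathbf X\boldsymbol\xi\|^2=\|\mathbf B\mathbf y\|^2+\|\mathbf B\|_F^2\le(j+1)(1+\beta^2).$$
The claim follows, because $|F(Y)|>t\varepsilon$ implies $|G(T)|<1/t$. ∎

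*Proof of Theorem 2.8.* Apply Lemma A.1 to both errors in (3.7), with $t=(m+2)(1+\beta^2)/\delta$. The two values of $\varepsilon$ are the two minima in $\varepsilon_m$. The failure probabilities sum to at most $\delta$, since $(k+1)+(\ell+1)=m+2$. Finally, $\Delta_m\le\max\{|F_1(Y)|,|F_2(Y)|\}$. ∎

## Appendix B. Auxiliary results

The harmonic measure of $(-a,a)$ at $z\in\mathbb C_+$ is
$$\omega_a(z)\equiv\frac1\pi\int_{-a}^a\frac{\operatorname{Im}z}{|s-z|^2}\,ds\ \le\ \frac{2a}{\pi\operatorname{Im}z}. \tag{B.1}$$
It is harmonic, has values in $(0,1)$, and tends to $1$ at every point of $(-a,a)$. A function is *pluriharmonic* if it is locally the real part of a holomorphic function.

**Lemma B.1.** *Let $u$ be bounded on $\mathbb C_+^n$, and pluriharmonic or holomorphic. Let $\mathbf z\in\mathbb C_+^n$ and $\mathbf d_1,\dots,\mathbf d_r\ge0$. For independent standard Cauchy variables $C_j$,*
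$$\mathbb E\Big[u\Big(\mathbf z+\sum_jC_j\mathbf d_j\Big)\Big]=u\Big(\mathbf z+\mathrm i\sum_j\mathbf d_j\Big).$$
*If $u\ge0$ and the $C_j$ are replaced by independent standard normal variables, then the left side is at most $(2\pi/\mathrm e)^{r/2}$ times the right side.*

*Proof.* The function $\tau\mapsto u(\mathbf z+\tau\mathbf d_j)$ is bounded and harmonic near the closed upper half plane. The Poisson formula at $\tau=\mathrm i$ proves the identity for one variable, and iteration proves it for all. The ratio of the normal to the Cauchy density is $\sqrt{\pi/2}\,(1+\tau^2)\mathrm e^{-\tau^2/2}\le\sqrt{2\pi/\mathrm e}$. ∎

**Lemma B.2.** *A set of measure $1/2$ under $\mathcal N(\mathbf 0,\mathbf I)$ has measure at least $\bar\Phi(\|\mathbf y\|)$ under $\mathcal N(\mathbf y,\mathbf I)$.*

*Proof.* For $\mathbf y\ne\mathbf 0$, the likelihood ratio increases with $\mathbf y^T\mathbf x$. By the Neyman–Pearson lemma, the half space $\{\mathbf y^T\mathbf x<0\}$ has the smallest measure among such sets. ∎

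## References

[1] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Related Fields, 163 (2015).

[2] C. Brezinski, *Padé-Type Approximation and General Orthogonal Polynomials*, Birkhäuser, 1980.

[3] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001).

[4] J. Cockayne, I. C. F. Ipsen, C. J. Oates, and T. W. Reid, *Probabilistic iterative methods for linear systems*, J. Mach. Learn. Res., 22 (2021).

[5] J. Cockayne, C. J. Oates, I. C. F. Ipsen, and M. Girolami, *A Bayesian conjugate gradient method*, Bayesian Anal., 14 (2019).

[6] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math., 63 (1978).

[7] S. Dostoglou and P. Valettas, *On the clustering of Padé zeros and poles of random power series*, arXiv:2401.11532, 2024.

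[8] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013).

[9] H. Fifen, I. Karambal, and P. Hennig, *Stochastic Lanczos quadrature for computational uncertainty in linear algebra*, arXiv:2609.10080, 2026.

[10] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.

[11] D. Hegde, M. Pförtner, and J. Cockayne, *Affine tracing: A new paradigm for probabilistic linear solvers*, arXiv:2605.10566, 2026.

[12] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952).

[13] B. Klartag, *Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets*, J. Geom. Anal., 28 (2018).

[14] G. Letac, *Which functions preserve Cauchy laws?*, Proc. Amer. Math. Soc., 67 (1977).

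[15] L. Lovász and M. Simonovits, *Random walks in a convex body and an improved volume algorithm*, Random Structures Algorithms, 4 (1993).

[16] P. Lloyd, *Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: Non-existence of localized states*, J. Phys. C, 2 (1969).

[17] J. Marklof, Y. Tourigny, and L. Wolowski, *Padé approximants of random Stieltjes series*, arXiv:0708.1245, 2007.

[18] T. W. Reid, I. C. F. Ipsen, J. Cockayne, and C. J. Oates, *BayesCG as an uncertainty aware version of CG*, arXiv:2008.03225, 2020.

[19] T. W. Reid, I. C. F. Ipsen, J. Cockayne, and C. J. Oates, *Statistical properties of the probabilistic numeric linear solver BayesCG*, arXiv:2208.03885, 2022.

[20] Z. Strakoš and P. Tichý, *On efficient numerical approximation of the bilinear form $c^*A^{-1}b$*, SIAM J. Sci. Comput., 33 (2011).

[21] N. Vyas, D. Hegde, and J. Cockayne, *Randomised postiterations for calibrated BayesCG*, arXiv:2504.04247, 2025.

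[22] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981).
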